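# Global behaviour of the small-step Schwarzian Douglas-Rachford algorithm for algebraic plane curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed Douglas-Rachford algorithm with Schwarzian reflections, continued analytically along each step, for two real algebraic curves of arbitrary degrees $m$ and $n$. The curves have no common component and avoid the circular points at infinity, but may be singular or tangent. The relaxation parameters are small, have divergent sum, and share an argument lying outside a countable set. We prove that every orbit then converges to a (possibly non-real) intersection point or escapes to infinity. An explicit inequality decides whether escape occurs. When there are $mn$ simple intersections, a randomised version with real steps returns each real intersection with limiting probability exactly $1/(mn)$. We also give a cubic and a line for which every Schwarzian orbit of the above kind finds a real intersection, while Euclidean reflections fail on an open set.

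*2020 Mathematics Subject Classification.* 47J25, 65H10, 30F30, 37F75.

*Key words and phrases.* Douglas-Rachford algorithm, Schwarzian reflection, algebraic curve, meromorphic differential.

## 1. Introduction

For two intersecting closed convex sets in the plane, the Douglas-Rachford algorithm converges from every starting point [14]. Without convexity, global results have been obtained one configuration at a time. They include a sphere and a line [1, 3], a line and a union of two lines under conditions on the angles [11], and certain graphs paired with a hyperplane [8]. The method can also cycle [2, 5]. For small relaxation parameters Elser proposed studying a limiting flow, whose local theory is developed in [12].

Lindstrom, Sims and Skerritt [13] proposed replacing Euclidean reflections by Schwarzian reflections when the sets are analytic plane curves. They proved local convergence at a transversal crossing, and their experiments suggested that the Schwarzian method is the more robust. We take up the resulting question:

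> *What does the Schwarzian algorithm do from an arbitrary starting point, and which intersections does it find?*

Throughout, $f,g\in\mathbb R[x,y]$ are square-free and coprime, of degrees $m,n\ge1$. We assume that **neither leading form is divisible by $x^2+y^2$**. This can always be arranged by a real linear change of coordinates. Put

$$F(z,w)=f\Big(\frac{z+w}2,\frac{z-w}{2i}\Big),\qquad G(z,w)=g\Big(\frac{z+w}2,\frac{z-w}{2i}\Big).$$

Up to constants, the leading forms of $F$ and $G$ are

$$\prod_a(z-aw)^{m_a}\quad\text{and}\quad\prod_b(z-bw)^{n_b},\qquad a,b\ne0 .$$

Since $\overline{F(z,w)}=F(\bar w,\bar z)$, the map $a\mapsto1/\bar a$ permutes the roots $a$ and preserves their multiplicities. The same holds for the roots $b$. Real asymptotic directions correspond to roots of modulus one.

The Schwarzian reflections of $z$ in the first curve are the points $\bar w$ with $F(z,w)=0$ (see [9]). The reflections of $\bar w$ in the second curve are the points $\zeta$ with $G(\zeta,w)=0$. Hence the double reflection $\zeta=\mathcal R_g\mathcal R_f(z)$ is single-valued on

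$$X=\text{the normalisation of }\{(z,w,\zeta)\in\mathbb C^3:F(z,w)=G(\zeta,w)=0\}.$$

We call the points of this Riemann surface, which may be disconnected, *states*. The map $z:X\to\mathbb C$ is a branched covering of degree $mn$. Adding finitely many *ends* gives a compact surface $\widehat X$. At each end $(z/w,\zeta/w)$ tends to a pair $(a,b)$, called its *type*. Above a large $z$ there are $m_an_b$ states belonging to ends of type $(a,b)$.

Write $v=\zeta-z$. The form of the leading terms gives

$$|w|,\ |\zeta|,\ |v|\le C(1+|z|).\tag{1.1}$$

A state determines a point $\big(\frac{z+w}2,\frac{z-w}{2i}\big)\in\mathbb C^2$. If $v=0$, this point is a common zero of $f$ and $g$, which we call an *intersection*. It is real exactly when $w=\bar z$.

The relaxed algorithm passes from the state $\xi_j$, with $z_j=z(\xi_j)$, to

$$z_{j+1}=z_j+\lambda_jv(\xi_j),\qquad \lambda_j=h_je^{i\alpha},\quad h_j>0,\quad\sum_j h_j=\infty .\tag{1.2}$$

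The state $\xi_{j+1}$ is the endpoint of the lift of $[z_j,z_{j+1}]$ that starts at $\xi_j$. In other words, both reflections are continued analytically along the step. A critical point of $z$ met during a step is passed on either side. If $\xi_j$ is itself critical, any lift is allowed. The operator of [13] has $\lambda_j=1/2$, and the usual real relaxation has $\alpha=0$.

**Example 1.1.** Let $f=y-\phi(x)$ and $g=y$. Then $X$ is the complex $x$-plane, with $z=x+i\phi(x)$, $\zeta=w=x-i\phi(x)$ and $v=-2i\phi(x)$.

An intersection is *simple* if $f_xg_y-f_yg_x$, $f_x^2+f_y^2$ and $g_x^2+g_y^2$ are all non-zero there. For a real intersection this is just transversality. Our main theorem does not require simplicity.

**Theorem 1.2.** *There is a countable set $\mathcal E$ of angles, depending on $f$ and $g$, with the following property. For each $\alpha\notin\mathcal E$ there is $h_*>0$ such that every orbit of (1.2) with $\limsup h_j<h_*$ either converges to an intersection in $\mathbb C^2$ or satisfies $|z_j|\to\infty$. No such orbit escapes if and only if*

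$$\operatorname{Re}\big(e^{i\alpha}(b/a-1)\big)<0\quad\text{for all roots }a,b.\tag{1.3}$$

*For constant steps, convergence to a simple intersection is linear.*

No starting point is excluded, and steps such as $h_j=1/(j+1)$ require no knowledge of $h_*$. The next two results use real steps, and hold whether or not $0\in\mathcal E$.

**Theorem 1.3.** *Suppose all intersections are simple. Let $\alpha=0$ and let the step $h$ be constant and sufficiently small. Every real intersection near which at least one curve is not a straight line is the limit of an orbit starting at a critical point of $z:X\to\mathbb C$. There are at most $2mn(m+n-2)$ choices of such a starting point together with a lift of the first step.*

For non-singular curves these starting points lie over foci of the first curve, or over reflections in the first curve of foci of the second.

**Theorem 1.4.** *Suppose there are $mn$ distinct intersections in $\mathbb C^2$, all simple. Consider the procedure of Section 3.2, which uses $\alpha=0$, a constant step $h$, a random start on $|z|=R$, and an explicit restart rule. As $h\to0$ and then $R\to\infty$, it reports each real intersection with probability tending to $1/(mn)$. It reports a member of each non-real conjugate pair with probability tending to $2/(mn)$.*

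Here a probability $P_{R,h}$ tends to $P$ if $\lim_{R\to\infty}\limsup_{h\to0}|P_{R,h}-P|=0$.

**Corollary 1.5.** *Suppose the curves have $mn$ distinct real intersections and both leading forms split into real linear factors.*

(a) *For all sufficiently small $|\alpha|$ with $\alpha\notin\mathcal E$, and steps as in Theorem 1.2, every orbit converges to a real intersection.*

(b) *Let $\alpha=0$ and $h_j=h$. Choose $z_0$ uniformly on $|z|=R$, and a state above it uniformly. As $h\to0$ and then $R\to\infty$, each intersection is the limit of this single orbit with probability tending to $1/(mn)$.*

The proofs rest on the meromorphic differential

$$\omega=\frac{dz}{\mathcal R_g\mathcal R_f(z)-z}=\frac{dz}v .$$

The scheme (1.2) is Euler's method for its straight-line flow. At every real transversal crossing its residue has real part $-1/2$, whatever the angle between the curves.

## 2. Global convergence of the relaxed Douglas-Rachford algorithm

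At $q\in\widehat X$ choose a local coordinate $t$ with $Z=t^d$. Here $Z=z-z(q)$ and $d\ge1$ if $q\in X$, while $Z=z$ and $d\le-1$ if $q$ is an end. As $f$ and $g$ are coprime, $v$ vanishes identically on no component. So for some $c\ne0$,

$$v=ct^k(1+O(t)),\qquad \omega=\frac dc\,t^{d-k-1}(1+O(t))\,dt .\tag{2.1}$$

Thus $q$ is a pole of $\omega$ exactly when $k\ge d$. By (1.1) every end is a pole, and every other pole is a zero of $v$.

At a pole put $A=e^{i\alpha}c/d$. A simple pole is a *source*, *sink* or *centre* according as $\operatorname{Re}A$ is positive, negative or zero. A zero of $v$ that is not a pole has $0<k<d$, and we call it *degenerate*.

Let $X^*\subset X$ be the complement of the poles, and let $Q$ be the finite set of critical points of $z$ in $X^*$. It contains the zeros of $\omega$ and the degenerate zeros of $v$.

A *trajectory* is a continuous path $\gamma$ in $X$ with $(z\circ\gamma)'=e^{i\alpha}v\circ\gamma$. Trajectories may branch at points of $Q$. In $X^*\setminus Q$ they are unique, and follow the horizontal leaves of $e^{-i\alpha}\omega$ at unit speed. We define $\mathcal E$ to be the set of $\alpha$ for which either some pole is a centre, or some non-constant trajectory defined on all of $\mathbb R$ stays in a compact subset of $X^*$.

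The *polygon* of an orbit is the path in $X$ that runs through the lifted steps, taking time $h_j$ for step $j$. If all $h_j\le1/(2C)$, then (1.1) gives $|dz/ds|\le2C(1+|z|)$ along the polygon. Such polygons are therefore uniformly Lipschitz for the length metric on $\widehat X$ obtained by pulling back the spherical metric by $z$. The Arzelà-Ascoli theorem and the integral form of (1.2) now give:

**(C)** A sequence of polygons whose largest steps tend to zero has a locally uniformly convergent subsequence. The limit is a trajectory on every interval on which it lies in $X$.

To prove Theorem 1.2 we need to show the following.

**(i)** The set $\mathcal E$ is countable.

**(ii)** Let $q$ be a pole that is not a centre. There are an arbitrarily small disc $V_q=\{|t|<\varepsilon\}$, a continuous real function $\Lambda$ on $\{0<|t|\le\varepsilon\}$, and constants $h_{\max},M>0$ with this property. A polygon with steps at most $h_{\max}$, or a trajectory, that does not start at $q$ never reaches $q$, and while in $V_q$ it satisfies

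$$\frac{d\Lambda}{ds}\ge\frac12,\qquad\Big|\frac1t\frac{dt}{ds}\Big|\le M.\tag{2.2}$$

**(iii)** Each degenerate zero $q$ has an arbitrarily small neighbourhood $V_q$ such that an orbit whose polygon stays in $V_q$ is eventually equal to $q$.

*Proof of (i).* We use the following classical facts [17, §§9–11]; see also [6, §3]. Let $\eta$ be a meromorphic differential, with at least one pole, on a compact connected Riemann surface.

**(S1)** Each half of a non-closed horizontal leaf of $\eta$ reaches a zero in finite time, or tends to a pole, or is recurrent. In the last case it accumulates at every point of the leaf.

**(S2)** Suppose no simple pole has purely imaginary residue. If there is a closed or recurrent leaf, then some leaf of finite length joins two zeros, which may coincide.

Only finitely many $\alpha$ modulo $2\pi$ produce a centre. Call a trajectory on $[0,T]$, with $T>0$, a *connection* if its endpoints lie in $Q$ and its interior lies in $X^*\setminus Q$. Along a connection $\int\omega=Te^{i\alpha}$. There are countably many homotopy classes of paths in $X^*$ with endpoints in $Q$, so only countably many $\alpha$ admit a connection.

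Suppose $\alpha$ admits neither a centre nor a connection. Let $\gamma$ be a non-constant trajectory on $\mathbb R$ that stays in a compact subset of $X^*$. Any maximal time interval on which $\gamma$ avoids $Q$ is unbounded. This gives an infinitely long half-leaf of $e^{-i\alpha}\omega$ that does not tend to a pole. By (S1) the leaf is closed or recurrent. Each component of $\widehat X$ has an end, and hence a pole, so (S2) supplies a leaf joining zeros. That leaf contains a connection, a contradiction. ∎

*Proof of (ii).* Put $\ell=k-d\ge0$ and take $\varepsilon<1$ small. By the Lipschitz bound, if $h_{\max}$ is small then every step meeting $V_q$ lies in $\{|t|<2\varepsilon\}$. Along such a step

$$Z(s)=Z_j\big(1+se^{i\alpha}v(\xi_j)/Z_j\big),\qquad 0\le s\le h_j ,$$

and $v/Z$ is bounded. Hence $t(s)=t_j(1+O(h_{\max}))\ne0$, and

$$\frac1t\frac{dt}{ds}=\frac{e^{i\alpha}v(\xi_j)}{d\cdot Z(s)}=At^\ell\big(1+O(\varepsilon+h_{\max})\big).$$

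The same estimate holds along trajectories. Define

$$\Lambda=\frac{\log|t|}{\operatorname{Re}A}\quad(\ell=0),\qquad\Lambda=-\operatorname{Re}\frac1{\ell At^\ell}\quad(\ell\ge1).$$

In both cases $d\Lambda/ds=1+O(\varepsilon+h_{\max})$, and (2.2) follows. ∎

*Proof of (iii).* Put

$$\beta=\frac{d-k}d\in(0,1),\qquad\delta=\frac\beta{100},\qquad u=\frac{t^{d-k}}{ce^{i\alpha}},\qquad\kappa=\frac v{ct^k}.$$

Choose a coordinate disc $V_q$ on which $|\arg\kappa|<\delta$ and $|\kappa|>1/2$. Suppose the polygon stays in $V_q$ and $u_j\neq0$ for all $j$. Lifting a step gives

$$u_{j+1}=u_j(1+r_je^{i\psi_j})^\beta,\qquad r_je^{i\psi_j}=h_j\kappa_j/u_j,\quad r_j>0,\quad|\psi_j|\le\pi,$$

where the argument of the bracket is taken in $[-\pi,\pi]$. As $(u_j)$ is bounded, $\sum r_j=\infty$.

Each step turns $u_j$ towards the direction of $\kappa_j$ without passing it. Therefore the sectors $S(\theta)=\{|\arg u|\le\theta\}$ are invariant for $\delta\le\theta\le\pi-2\delta$.

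First, the orbit enters $S(\pi-2\delta)$. Otherwise $|\psi_j|>\pi-3\delta$ for all $j$. If some $r_j\ge3/2$, the bracket has negative real part, so $u_j$ turns through an angle between $\beta\pi/2$ and $\beta\pi$. This takes it out of the complementary sector, whose opening is $4\delta$. So $r_j<3/2$ for all $j$, and then $|1+r_je^{i\psi_j}|^2\le1-r_j/4$. Consequently

$$|u_{j+1}|\le|u_j|(1-\beta r_j/8)\le|u_j|-\beta h_j/16,$$

which contradicts $\sum h_j=\infty$.

Next, the orbit enters $S(\pi/4)$. In $S(\pi-2\delta)\setminus S(\pi/4)$ we have $|\sin\psi_j|\ge\sin\delta$. So each step either enters $S(\pi/4)$ or decreases $|\arg u_j|$ by at least $\beta r_j\sin\delta/(1+r_j)$. These amounts have infinite sum.

Finally, in $S(\pi/4)$ we have $|\psi_j|\le\pi/3$, so $|u_{j+1}|\ge|u_j|(1+r_j/2)^\beta$. Thus $(u_j)$ is unbounded, a contradiction. ∎

We record some consequences of (ii). Choose $L>0$ so large that the open sets

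$$E_q^+=\{\Lambda>L\},\qquad E_q^-=\{\Lambda<-L\}$$

lie in $\{|t|<\varepsilon/2\}$. Consider a polygon with steps at most $h_{\max}$, or a trajectory, that is not stationary at $q$. By (2.2):

1. If it enters $E_q^+$, it stays there and $\Lambda\to\infty$, so it converges to $q$.
2. It cannot enter $E_q^-$ from outside. If it starts there, it leaves in finite time.
3. If it avoids $E_q^+\cup E_q^-$, each visit to $V_q$ lasts at most $4L$. Hence it never enters $\{|t|<\varepsilon e^{-4LM}\}$.

At a sink $E_q^+$ is a punctured neighbourhood of $q$, and at a source $E_q^-$ is one. At a multiple pole $E_q^+$ is non-empty.

*Proof of Theorem 1.2.* Fix $\alpha\notin\mathcal E$. Choose disjoint open neighbourhoods $V_q$ of the poles and degenerate zeros, as in (ii) and (iii). Let $K\subset X^*$ be the compact set obtained from $\widehat X$ by removing the small discs in property 3.

Call an orbit *bad* if it converges neither to a zero of $v$ nor to an end. Suppose bad orbits exist with $\limsup h_j$ arbitrarily small. Discarding initial segments, we obtain for each large $N$ a bad polygon $\gamma_N$ with all steps at most $1/N$.

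By property 1, $\gamma_N$ avoids every $E_q^+$. By property 2 we may discard a further initial segment so that it avoids every $E_q^-$. By property 3 it then stays in $K$.

By property 3 and (iii), $\gamma_N$ does not eventually remain in any one $V_q$. As these sets are disjoint and open, it lies outside their union at some time $s_N\ge N$. By (C), a subsequence of the paths $\gamma_N(s_N+\cdot)$ converges to a trajectory $\gamma:\mathbb R\to K$. The point $\gamma(0)$ lies in no $V_q$, so $v(\gamma(0))\ne0$ and $\gamma$ is non-constant. This contradicts $\alpha\notin\mathcal E$. Hence the required $h_*$ exists, and we take $h_*<h_{\max}$ for every pole.

At an end of type $(a,b)$ we have $v/z\to b/a-1$. If $a=b$, the end is a multiple pole. Otherwise it is a simple pole with $A=e^{i\alpha}(b/a-1)/d$ and $d<0$. So (1.3) says exactly that every end is a source. In that case property 2 prevents escape. If (1.3) fails, some end is a sink or a multiple pole, and orbits with small steps starting in its $E_q^+$ escape.

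At a simple intersection $d=k=1$, as computed in Section 3. Along an orbit that converges to it without becoming stationary, (2.2) makes $\log|t|/\operatorname{Re}A$ grow at least linearly in time. With constant steps this is linear convergence. ∎

The following criterion allows real steps in several standard problems.

**Proposition 2.1.** *Suppose $\widehat X$ is a sphere and all intersections are simple. Suppose also that $\operatorname{Re}\sum_{q\in P}\operatorname{Res}_q\omega\neq0$ for every non-empty proper subset $P$ of the poles. Then $0\notin\mathcal E$.*

*Proof.* Taking $P$ to be a single pole excludes centres. Suppose a trajectory $\gamma$ on $\mathbb R$ stays in a compact subset of $X^*$. Since $v\ne0$ on $X^*$, it is locally injective.

If $\gamma$ is not injective, it contains a simple loop of some duration $T>0$. Then

$$T=\oint\omega=\pm2\pi i\sum_{q\in P}\operatorname{Res}_q\omega,$$

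where $P$ is the set of poles on one side. As $T\ne0$, the set $P$ is non-empty and proper. Its residue sum is purely imaginary, contrary to hypothesis.

If $\gamma$ is injective, it eventually avoids $Q$, and (S1) gives a non-closed recurrent leaf. The Poincaré-Bendixson theorem excludes this on the sphere. ∎

## 3. Which intersections are found

In this section $\alpha=0$, $h_j=h$, and all intersections are simple. In particular $v\ne0$ on $Q$.

A simple intersection $p$ corresponds to one zero of $v$, which we also call $p$. There $z$ is a local coordinate, and

$$\mu_p:=\frac{d\zeta}{dz}=\frac{F_zG_w}{F_wG_z}\ne1,\qquad\operatorname{Res}_p\omega=\frac1{\mu_p-1},\qquad\mu_{\bar p}=1/\overline{\mu_p}.$$

Here $\bar p$ is the complex conjugate intersection. For every $\mu\ne0,1$,

$$\operatorname{Re}\frac1{1-\mu}+\operatorname{Re}\frac1{1-1/\bar\mu}=1.\tag{3.1}$$

So a real intersection has $\operatorname{Re}\operatorname{Res}_p\omega=-1/2$, and is a sink.

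**Lemma 3.1.** *Let $\gamma:[0,\infty)\to X$ be a trajectory that avoids $Q$ at positive times and tends to a sink $p$. For all small $h$ the orbit from $\gamma(0)$ converges to $p$, provided that the first lift is suitably chosen when $\gamma(0)\in Q$.*

*Proof.* If $\gamma(0)\notin Q$, then (C) and uniqueness show that the polygons converge to $\gamma$ on bounded intervals. For small $h$ they therefore enter $E_p^+$.

Suppose $q=\gamma(0)\in Q$, and let $d$ be the local degree of $z$. Near $q$, the preimage of $\{|\arg(Z/v(q))|<\pi/4\}$ consists of $d$ sectors whose closures meet only at $q$. In a local coordinate $\tau$ with $\int_q\omega=\tau^d$, the trajectories leaving $q$ are the rays $\tau^d>0$, and each sector contains one of them.

Lift the first step into the sector containing $\gamma$. Since $v/v(q)$ is close to $1$, the polygon stays in this sector for a positive time independent of $h$. Every limit in (C) therefore equals $\gamma$, and we conclude as before. ∎

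### 3.1. Starting from critical points

*Proof of Theorem 1.3.* Let $p$ be a real intersection. By Lemma 3.1 it suffices to find a trajectory from $Q$ to $p$. Suppose there is none.

Let $\Phi_s$ be the flow of the holomorphic vector field $v\,\partial/\partial z$ on $X\setminus Q$. Near $p$ choose a coordinate $\tau$ with $\omega=d\tau/(A\tau)$, so that $\Phi_s$ is multiplication by $e^{As}$. Backward trajectories from a small disc about $p$ do not meet $Q$, and by (1.1) they do not escape in finite time. Hence

$$\Psi(u)=\Phi_{-s}\big(\tau^{-1}(e^{As}u)\big)\qquad(s\text{ large})$$

defines an injective holomorphic map $\Psi:\mathbb C\to X\setminus Q$.

By uniformisation, the component of $\widehat X$ containing $p$ is a sphere, and $\Psi$ omits just one point of it. Then $z\circ\Psi$ is a polynomial without critical points, so it is affine. Thus $w$ and $\zeta$ are entire functions of $z$ on this component, and by (1.1) they are affine. Both curves therefore contain a line through their smooth point $p$, contrary to hypothesis.

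It remains to count the starts. The projective closure of $\{F(z,w)=G(\zeta,w)=0\}$ is a reduced complete intersection of degrees $m$ and $n$ in $\mathbb P^3$. The genus formula gives $-\chi(\widehat X)\le mn(m+n-4)$. By the Riemann-Hurwitz formula, the local degrees $d_q$ of $z$ satisfy

$$\sum_{q\in Q}d_q\le2\sum_{q\in Q}(d_q-1)\le2\big(2mn-\chi(\widehat X)\big)\le2mn(m+n-2).\qquad∎$$

### 3.2. Starting at random

Suppose there are $mn$ distinct simple intersections. By Bézout's theorem $a\neq b$ for all roots $a$ and $b$, so all poles of $\omega$ are simple.

A *node* $\nu$ is either an intersection or the set of all ends of one type. The conjugate of the type $(a,b)$ is $(1/\bar a,1/\bar b)$. Let $\sigma(\nu)$ be twice the real part of the total residue at $\nu$. By (2.1),

$$\sigma(p)=-2\operatorname{Re}\frac1{1-\mu_p},\qquad\sigma(a,b)=2m_an_b\operatorname{Re}\frac1{1-b/a}.$$

Then (3.1) gives

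$$\sigma(\nu)+\sigma(\bar\nu)=\begin{cases}-2&\text{for an intersection},\\2m_an_b&\text{for the type }(a,b).\end{cases}\tag{3.2}$$

Sources have $\sigma>0$ and sinks have $\sigma<0$. Write $\sigma^+=\max(\sigma,0)$.

To *launch* from a type $(a,b)$, choose $z_0$ uniformly on $|z|=R$, and then choose uniformly one of the $m_an_b$ corresponding states. To launch from an intersection $p$, choose $z_0$ uniformly on $|z-z(p)|=1/R$, on the sheet through $p$. Launches are independent, and a fixed rule settles the choices at critical points. The procedure is as follows.

1. Pick a type $\nu=(a,b)$ with probability $m_an_b/(mn)$. Launch from $\nu$ or $\bar\nu$, with probabilities proportional to $\sigma^+(\nu)$ and $\sigma^+(\bar\nu)$.
2. If the orbit tends to a sink $\nu$, then with probability $\min\{1,\sigma^+(\bar\nu)/|\sigma(\nu)|\}$ launch from $\bar\nu$ and repeat this step. Otherwise stop and report $\nu$. If the orbit does not tend to a sink, report nothing.

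*Proof of Theorem 1.4.* The closed form $\operatorname{Im}\omega$ vanishes along leaves, so $|\operatorname{Im}\omega|$ is a transverse measure preserved by the flow. The leaves issuing from a source $\nu$, or arriving at a sink $\nu$, have total measure $\pi|\sigma(\nu)|$.

A leaf issuing from a source is neither closed nor recurrent, by property 2. It cannot tend to a source. Nor can it tend to a centre, near which all leaves are closed. Only finitely many leaves end at zeros of $\omega$. So by (S1), all but finitely many leaves from sources go to sinks. Reversing time, all but finitely many leaves arriving at sinks come from sources.

Let $\Pi(\nu,\nu')$ be the proportion, in transverse measure, of the leaves from the source $\nu$ that go to the sink $\nu'$. We have shown that

$$\sum_{\nu'}\Pi(\nu,\nu')=1,\qquad\sum_\nu\sigma(\nu)\Pi(\nu,\nu')=|\sigma(\nu')|.\tag{3.3}$$

Consider first the ideal procedure, in which a launch from $\nu$ ends at $\nu'$ with probability $\Pi(\nu,\nu')$. This is a finite Markov chain. Its expected numbers of launches form the least non-negative solution of the balance equations, which say that launches equal initial launches plus restarts.

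We claim that $\sigma(\nu)/(mn)$ launches from each source $\nu$ solve these equations. Count in units of $1/(mn)$. By (3.3), each sink $\nu'$ then receives $|\sigma(\nu')|$ arrivals. Now use (3.2) in three cases.

- If $\nu$ is a source at infinity and $\sigma(\bar\nu)\ge0$, it receives $\sigma(\nu)$ initial launches and no restarts.
- If $\nu$ is a source at infinity and $\sigma(\bar\nu)<0$, it receives $2m_an_b$ initial launches and $|\sigma(\bar\nu)|$ restarts. The total is $\sigma(\nu)$.
- If $\nu$ is an intersection and a source, then $|\sigma(\bar\nu)|=\sigma(\nu)+2$, and it receives $\sigma(\nu)$ restarts.

This proves the claim. For this solution the mass that stops is $0$ at infinity, $1$ at each real intersection, and $2$ at each non-real conjugate pair. The total is $mn$.

The least solution is no larger. It is therefore finite, and the ideal procedure stops almost surely. Its stopping probabilities are at most the stated values. Since those values sum to $1$, equality holds throughout.

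We now pass to the actual procedure. Let $\theta$ be the angle on a launch circle. There $\operatorname{Im}\omega=\operatorname{Re}(Z/v)\,d\theta$. As $R\to\infty$, the factor $\operatorname{Re}(Z/v)$ tends uniformly to a non-zero constant depending only on the source node. So each leaf issuing from the node crosses the lifted circle exactly once. Moreover, the launch distribution differs from the normalised transverse measure by $o(1)$ in total variation.

Let $\Pi_{R,h}$ denote the actual transition probabilities. Lemma 3.1 and Fatou's lemma give

$$\liminf_{R\to\infty}\liminf_{h\to0}\Pi_{R,h}(\nu,\nu')\ge\Pi(\nu,\nu').$$

Summing over finite sets of histories, the lower limit of each reporting probability is at least its ideal value. The ideal values sum to $1$, so the matching upper bounds follow. ∎

*Proof of Corollary 1.5.* By Bézout's theorem the $mn$ real intersections are transversal, and there are no others, finite or at infinity. Thus $|a|=|b|=1$ and $a\ne b$. Condition (1.3) holds for small $|\alpha|$, so Theorem 1.2 gives (a).

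Every node is its own conjugate. All types are sources and all intersections are sinks, so the procedure never restarts. Its initial state has the distribution in (b), and Theorem 1.4 applies. ∎

## 4. Other approaches to the problem

The closest model for Theorem 1.2 is the relaxed Newton method for one complex polynomial, viewed as Euler's method for the Newton flow. Flexor and Sentenac [10] obtained convergence almost everywhere for suitable small complex relaxation parameters; see also the survey [4]. We have borrowed the use of a complex parameter from that setting. A Newton map of degree at least two always has a Julia set containing non-convergent orbits. Our conclusion can hold for every orbit because $v$ has no poles on $X$, and because the lifted step is allowed to be discontinuous.

Theorem 1.3 is an analogue of Fatou's theorem that an attracting basin of a rational map contains a critical point [16]. The iteration of Schwarz reflections without averaging has its own theory; see [15].

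For Euclidean reflections, Corollary 1.5(a) is false.

**Proposition 4.1.** *The pair*

$$f=(1-x)y^2-\Big(1-\frac x2\Big)\Big(1-\frac x3\Big)\Big(1-\frac x6\Big),\qquad g=y$$

*satisfies the hypotheses of Corollary 1.5. With Euclidean reflections, the square $S=[-\frac12,\frac12]^2$ is invariant under (1.2) whenever $|\alpha|$ and $\sup h_j$ are sufficiently small. The iterates in $S$, and their projections onto either curve, stay away from the intersections.*

*Proof.* The intersections are $(2,0)$, $(3,0)$ and $(6,0)$. The leading form of $f$ is $x(x/6-y)(x/6+y)$.

The cubic has no real points with $1\le x<2$. For $x<1$ it consists of two graphs $y=\pm\psi(x)$, with $\psi>0$ and $\psi(0)=1$. Since $\frac12+\frac13+\frac16=1$,

$$(\log\psi^2)'(x)=\sum_{r\in\{2,3,6\}}\frac1r\Big(\frac1{1-x}-\frac1{1-x/r}\Big).$$

This has the sign of $x$, so $\psi\ge1$.

A point $(x,y)\in S$ is within $\sqrt5/2<3/2$ of $(0,1)$ or $(0,-1)$. Any nearest point of the cubic is therefore $(s,\pm\psi(s))$, with the sign of $y$ when $y\ne0$. It satisfies

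$$x-s=(\psi(s)-|y|)\,\psi'(s).$$

Thus $s$ lies between $0$ and $x$, strictly so when $x\ne0$.

The Euclidean double reflection displaces $(x,y)$ by $2(s-x,\mp\psi(s))$. This vector points strictly inwards across each side of $S$. The nearest-point relation has compact graph over $S$, so the inward component is bounded below near each side. This persists after rotation through a small angle $\alpha$. The displacement is bounded, so small steps cannot leave $S$. ∎

## 5. Test scenarios

We return to the three kinds of problem tested in [13].

### 5.1. Two circles

Circles violate our assumption on leading forms, but can be treated directly. For two circles crossing at two points, $\mathcal R_g\mathcal R_f$ is a Möbius map that does not fix $\infty$. For $0<\lambda<1$, including $\lambda=1/2$, the map $(1-\lambda)I+\lambda\mathcal R_g\mathcal R_f$ is therefore rational of degree two.

Its multipliers at the crossings are $1-\lambda+\lambda e^{\pm2i\theta}$, where $\theta$ is the crossing angle. Both crossings are attracting, so each attracts one of the two critical points. The map is hyperbolic, its Fatou set is the union of the two basins, and its Julia set has area zero [7, 16]. Almost every orbit thus converges to a crossing.

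The Julia set contains infinitely many cycles. So for circular curves one cannot expect a conclusion about every orbit.

### 5.2. An ellipse and a line

Take an ellipse with semi-axes $A_1>A_2$ and a secant line at angle $\theta$ to the major axis. Put $\rho=(A_1-A_2)/(A_1+A_2)$. Then $\widehat X$ is a sphere, and its two ends have $b/a=\rho^{\pm1}e^{2i\theta}$. The real parts of the four residues are

$$-\tfrac12,\quad-\tfrac12,\quad s,\quad1-s,\qquad\text{where }s=\operatorname{Re}\frac1{1-\rho e^{2i\theta}}>\tfrac12 .$$

A non-empty proper subsum vanishes only if $s=1$, that is, if $\cos2\theta=\rho$. In every other case Proposition 2.1 applies, and with small real steps every bounded orbit converges to a crossing.

If $\cos2\theta<\rho$, every orbit converges. If $\cos2\theta>\rho$, as for the pair used in [13], some orbits escape.

### 5.3. Zeros of a polynomial

In Example 1.1,

$$\omega=\frac i2\,\frac{dx}\phi-\frac12\,\frac{d\phi}\phi .$$

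Suppose $\phi$ has degree $m$ and $m$ distinct real roots. The residues have real part $-1/2$ at each root and $m/2$ at the single end. By Proposition 2.1 and Corollary 1.5, with a small constant real step every orbit converges linearly to a root.

The set $\mathcal E$ cannot be omitted from Theorem 1.2, and it may contain $0$. For $\phi=(x^2+1)(x+1)/4$ the residue at $x=i$ is $-i/2$. In a local coordinate with $\omega=-\frac i2\,d\tau/\tau$, a real step gives

$$\tau_{j+1}=\tau_j\big(1+2ih_j+O(h_j^2)\big).$$

Take $h_j=h/(j+1)$, with $h$ and $\tau_0\ne0$ small. Then $|\tau_j|$ stays small and bounded away from zero. The orbit neither escapes nor converges to an intersection.

## 6. Conclusion

For small steps in a non-exceptional direction, and with the reflections continued analytically, the Schwarzian algorithm for non-circular algebraic curves has no bounded non-convergent orbits. This gives a precise form to the robustness observed in [13], and Proposition 4.1 shows that the Euclidean algorithm does not share it.

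Our threshold $h_*$ comes from compactness and is not explicit. Apart from Section 5.1, we make no claim for the classical value $\lambda=1/2$. It would be useful to bound $h_*$ in terms of the periods of $\omega$, and to characterise the pairs of curves for which $0\notin\mathcal E$.

## References

[1] F. J. Aragón Artacho and J. M. Borwein, *Global convergence of a non-convex Douglas-Rachford iteration*, J. Global Optim. **57** (2013), 753–769.

[2] H. H. Bauschke and D. Noll, *On the local convergence of the Douglas-Rachford algorithm*, Arch. Math. **102** (2014), 589–600.

[3] J. Benoist, *The Douglas-Rachford algorithm for the case of the sphere and the line*, J. Global Optim. **63** (2015), 363–380.

[4] W. Bergweiler, *Iteration of meromorphic functions*, Bull. Amer. Math. Soc. **29** (1993), 151–188.

[5] J. M. Borwein, S. B. Lindstrom, B. Sims, A. Schneider and M. P. Skerritt, *Dynamics of the Douglas-Rachford method for ellipses and p-spheres*, Set-Valued Var. Anal. **26** (2018), 385–403.

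[6] T. Bridgeland and I. Smith, *Quadratic differentials as stability conditions*, Publ. Math. IHÉS **121** (2015), 155–278.

[7] L. Carleson and T. W. Gamelin, *Complex Dynamics*, Springer, 1993.

[8] M. N. Dao and M. K. Tam, *A Lyapunov-type approach to convergence of the Douglas-Rachford algorithm for a nonconvex setting*, J. Global Optim. **73** (2019), 83–112.

[9] P. J. Davis, *The Schwarz Function and its Applications*, Carus Mathematical Monographs 17, MAA, 1974.

[10] M. Flexor and P. Sentenac, *Algorithmes de Newton généralisés*, C. R. Acad. Sci. Paris Sér. I **308** (1989), 445–448.

[11] O. Giladi and B. S. Rüffer, *A Lyapunov function construction for a non-convex Douglas-Rachford iteration*, arXiv:1708.08697.

[12] M. Krishan Lal, *The flow-limit of Reflect-Reflect-Relax: existence, stability, and discrete-time behavior*, arXiv:2512.23843.

[13] S. B. Lindstrom, B. Sims and M. P. Skerritt, *Computing intersections of implicitly specified plane curves*, J. Nonlinear Convex Anal. **18** (2017), 347–359.

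[14] P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. **16** (1979), 964–979.

[15] Y. Luo, M. Lyubich and S. Mukherjee, *A general dynamical theory of Schwarz reflections, B-involutions, and algebraic correspondences*, arXiv:2408.00204.

[16] J. Milnor, *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press, 2006.

[17] K. Strebel, *Quadratic Differentials*, Springer, 1984.
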